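# THE EXACT ORDER OF THE ERROR IN BANDING SAMPLE AUTOCOVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the banded autocovariance matrix estimate for nonlinear stationary processes with a moment of order $2<\alpha\le4$ and summable physical dependence measures. The worst-case $\mathcal L^{\alpha/2}$ norm of its stochastic error in operator norm is determined, up to constants, for every sample size and band. With four moments the order is that of Gaussian white noise. With fewer moments two further terms appear, one of which has a logarithm in its denominator. No rate of decay of the dependence is assumed. Improved rates for the inverse matrix and the finite predictor coefficients follow.

*Key words and phrases:* Banding, covariance matrix, Efron–Stein inequality, heavy tails, physical dependence, prediction.

## 1. Introduction

Wu and Pourahmadi (2009) showed that the covariance matrix of a stationary process can be estimated consistently from a single realization by discarding the sample autocovariances at large lags. Let $\{X_t\}$ have mean zero and autocovariances $\gamma_k$. Put $\Sigma_n=(\gamma_{i-j})_{1\le i,j\le n}$ and

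$$\hat\gamma_k=\frac1n\sum_{t=1}^{n-|k|}X_tX_{t+|k|},\qquad \hat\Sigma_{n,l}=(\hat\gamma_{i-j}\mathbf 1_{|i-j|\le l})_{1\le i,j\le n}.$$

Write $w=l+1$ and $\mathcal E_{n,l}=\rho(\hat\Sigma_{n,l}-\mathrm E\hat\Sigma_{n,l})$, where $\rho$ is the operator norm. Their Theorem 2 assumes that the sum $\Delta_\alpha$ of the physical dependence measures is finite for some $2<\alpha\le4$. The stochastic term in their bound is

$$\|\mathcal E_{n,l}\|_{\alpha/2}=O(wn^{2/\alpha-1}).\tag{1.1}$$

McMurry and Politis (2010) gave an analogue for tapered estimates.

Later improvements use stronger assumptions. The closest is Theorem 4 of Xiao and Wu (2012), which gives $\mathcal E_{n,l}=O_p(\sqrt{l\log l/n})$. It requires more than four moments, polynomial decay of the dependence measures, and $l=O(n^c)$ for some $c<1$ restricted by the moment and decay exponents. In the related problem of spectral density estimation, Liu and Wu (2010) found the limit law of the maximal deviation, and Wu and Zaffaroni (2015) bounded its moments. Zhang and Wu (2021) and Wang, Shen and Zhou (2026) proved Nagaev-type inequalities. These moment and tail bounds also assume more than four moments and a rate of decay. For Gaussian data, Cai, Ren and Zhou (2013) obtained minimax rates.

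We return to the assumptions under which (1.1) was proved and find the exact order. Define

$$R_\alpha(n,w)=\sqrt{\frac{w\log(2w)}n}+\frac{w\log(2w)}n+\frac{(w/n)^{1-2/\alpha}}{\log(2n/w)}+n^{2/\alpha-1}.\tag{1.2}$$

Theorems 1 and 2 show that, for $2<\alpha\le4$ and all $0\le l<n$,

$$\sup_{\{X_t\}:\ \Delta_\alpha\le1}\|\mathcal E_{n,l}\|_{\alpha/2}\asymp R_\alpha(n,l+1),\tag{1.3}$$

with constants depending only on $\alpha$. The right side is always $O(wn^{2/\alpha-1})$, and it is of smaller order whenever $w\to\infty$. For $\alpha=4$ the first two terms dominate. Thus the rate of Xiao and Wu holds in $\mathcal L^2$, with four moments and no decay condition, whenever $l\log l=O(n)$. For $\alpha<4$ we know of no earlier improvement of (1.1) under the same assumptions.

Section 2 proves (1.3) and treats the inverse matrix. Section 3 concerns prediction, and Section 4 discusses the choice of the band.

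## 2. Main Results

Let $\varepsilon_k,\varepsilon_k'$, $k\in\mathbb Z$, be iid, and let

$$X_t=\Psi(\ldots,\varepsilon_{t-1},\varepsilon_t)\in\mathcal L^\alpha,\qquad \mathrm EX_t=0.\tag{2.1}$$

For a function $F$ of the $\varepsilon_k$, let $F^{(k)}$ be its value when $\varepsilon_k$ is replaced by $\varepsilon_k'$. Put $D_kF=F-F^{(k)}$ and $\mathrm E_0F=F-\mathrm EF$. The martingale differences of $F$ are $\mathcal P_kF=\mathrm E(D_kF\mid\varepsilon_i,\,i\le k)$. The short-range dependence condition of Wu (2005) is

$$\Delta_\alpha=\sum_{i\ge0}\|D_0X_i\|_\alpha<\infty.\tag{2.2}$$

By orthogonality of the $\mathcal P_k$, it implies $\sum_{k\in\mathbb Z}|\gamma_k|\le\Delta_\alpha^2$.

**Example 1.** A centered Lipschitz function of $\sum_{i\ge0}a_i\varepsilon_{t-i}$ satisfies (2.2) if $\varepsilon_0\in\mathcal L^\alpha$ and $\sum|a_i|<\infty$. This allows Student innovations with three degrees of freedom, and coefficients whose tail sums decrease arbitrarily slowly.

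Throughout, $2<\alpha\le4$ and

$$q=\alpha/2,\qquad 1/p=1-1/q,\qquad \nu=1/q-1/2.$$

Unless stated otherwise, $C$, $c$ and the constants implied by $\lesssim$ depend only on $\alpha$. The $\ell^s$ norm of a vector is $|\cdot|_s$.

### 2.1. A lower bound

**Theorem 1.** *For all $0\le l<n$ there is a process (2.1) with $0<\Delta_\alpha<\infty$ and $\|\mathcal E_{n,l}\|_q\ge c\Delta_\alpha^2R_\alpha(n,w)$.*

**Proof.** It suffices to attain each term of (1.2).

*The fourth term.* Let the $X_t$ be iid and symmetric, with $|X_t|=x^{-1/\alpha}$ with probability $x$ and $X_t=0$ otherwise. Then $\Delta_\alpha\le2$. Superadditivity of $y\mapsto y^q$ gives

$$\|\mathcal E_{n,l}\|_q\ge\|\hat\gamma_0\|_q-\gamma_0\ge n^{-1/p}-x^{1/p}.$$

Take $x$ small. This also proves the theorem for bounded $w$, so assume from now on that $w$ is large.

*The first two terms.* Let the $X_t$ be iid $N(0,1)$ and $m=\lceil w/3\rceil$. Test the matrix between $(e^{\mathrm it\theta})_{t\le n}$ and the restriction of this vector to $m\le t\le n-m+1$. The result is

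$$\mathcal E_{n,l}\ge3^{-1/2}\sup_\theta\Big|\sum_{|k|\le l}\omega_k\mathrm E_0\hat\gamma_k\,e^{\mathrm ik\theta}\Big|,$$

where the $\omega_k$ are nonrandom and $\omega_k=1$ for $|k|<m$.

Form $B=\lfloor n/m\rfloor$ consecutive blocks of length $m$, and multiply them by independent random signs. Averaging over the signs and the leftover observations gives, by Jensen's inequality,

$$\mathrm E\mathcal E_{n,l}\gtrsim\frac mn\,\mathrm E\max_{0<j<m/2}\Big|\sum_{b\le B}(\xi_{bj}-1)\Big|.$$

Here $\xi_{bj}$ is the periodogram of block $b$ at $2\pi j/m$, and these variables are iid standard exponential. Retaining one block shows that the last expectation is at least $c\log w$. If $B\ge\log w$, symmetrization and the usual lower bound for the maximum of independent Rademacher sums show that it is also at least $c\sqrt{B\log w}$.

*The third term.* Let $m=\lfloor w/2\rfloor$ and $u^2=C_0\log(2n/w)$, with $C_0$ large. If $u^2>m$, the third term is at most a multiple of the fourth. Suppose then that $u^2\le m$. With standard normal innovations, put

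$$G_t=m^{-1/2}\sum_{i=0}^{m-1}\varepsilon_{t-i},\quad M_t=\max_{0\le s<m}G_{t-s},\quad W_t=e^{uM_t},\quad X_t=\mathrm E_0W_t.$$

Setting $\varepsilon_k=0$ makes $W_t$ independent of $\varepsilon_k$ and changes $\log W_t$ by at most $u|\varepsilon_k|/\sqrt m\le|\varepsilon_k|$. Hence $\|D_kW_t\|_\alpha\lesssim um^{-1/2}\|W_0\|_\alpha$. Fewer than $2m$ innovations enter $W_t$, so

$$\Delta_\alpha^2\lesssim u^2m\|W_0\|_\alpha^2.$$

The variable $M_0$ is a 1-Lipschitz function of the innovations, and $\mathrm EM_0\le C$ by Doob's inequality. Gaussian concentration and $M_0\ge G_0$ give

$$\|W_0\|_2^2\le e^{Cu+2u^2},\qquad\|W_0\|_\alpha^2\ge e^{\alpha u^2}.\tag{2.3}$$

Testing with the constant unit vector gives $\mathcal E_{n,l}\ge n^{-1}|\mathrm E_0\sum_{s,t}K_{st}X_sX_t|$, where $K_{st}=(1-|s-t|/n)\mathbf 1_{|s-t|\le l}$. Removing the centering and replacing $X$ by $W$ changes the right side by at most $Cm\|W_0\|_2^2$ in $\mathcal L^q$.

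The interval $((2b-2)m,2bm]$ contains $m$ consecutive times at which $W_t\ge W_{(2b-1)m}$. Therefore

$$\sum_{s,t}K_{st}W_sW_t\ge\frac{m^2}2\sum_{b\le n/(2m)}W_{(2b-1)m}^2.$$

Superadditivity now yields

$$\|\mathcal E_{n,l}\|_q\ge cm(m/n)^{1/p}\|W_0\|_\alpha^2-Cm\|W_0\|_2^2.$$

By (2.3), the second term is at most half the first when $C_0$ is large. Thus $\|\mathcal E_{n,l}\|_q\gtrsim\Delta_\alpha^2(m/n)^{1/p}/u^2$. ∎

### 2.2. Three inequalities

In this subsection all functions depend on finitely many innovations. Besides the Efron–Stein inequality, we use the following known results.

**(A)** $\|(\mathrm E_0F)_+\|_\alpha\lesssim\|\sum_k(D_kF)_+^2\|_q^{1/2}$. See Boucheron, Bousquet, Lugosi and Massart (2005, Theorem 2).

**(B)** For nonnegative $Z\in\mathcal L^{1+\eta}$ and $0<\eta\le1$,

$$\mathrm EZ^{1+\eta}-(\mathrm EZ)^{1+\eta}\le\sum_k\mathrm E[(D_kZ)_+D_k(Z^\eta)].$$

This is the tensorization inequality of Latała and Oleszkiewicz (2000), combined with (3.9) of Boucheron et al. (2005).

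**(C)** Call a norm *2-smooth* if $|x+y|^2+|x-y|^2\le2|x|^2+2\kappa|y|^2$. For $r\ge2$, the norm $|\cdot|_r$ is 2-smooth with $\kappa=r-1$. Martingale differences in such a space satisfy

$$\Big\|\,\Big|\sum_kZ_k\Big|\,\Big\|_q\le C_{q,\kappa}\Big\|\Big(\sum_k|Z_k|^2\Big)^{1/2}\Big\|_q.$$

See Pisier (1975).

**(D)** For any filtration $(\mathcal F_k)$ and any random variables $a_k$,

$$\Big\|\Big(\sum_k\{\mathrm E(a_k|\mathcal F_k)\}^2\Big)^{1/2}\Big\|_q\lesssim\Big\|\Big(\sum_ka_k^2\Big)^{1/2}\Big\|_q.$$

See Stein (1970).

The first lemma is a maximal Efron–Stein inequality. Its proof uses a resampling formula for covariances of the kind in Chatterjee (2008). Paulin, Mackey and Tropp (2016) give related matrix inequalities.

**Lemma 1.** *Let $F_1,\ldots,F_N\in\mathcal L^2$, and let $\sigma>0$ satisfy $\sigma^2\ge\mathcal V(F):=\mathrm E\max_j\sum_k(D_kF_j)^2$. Then*

$$\big\|\max_j|\mathrm E_0F_j|\big\|_2\lesssim\sigma\Big\{\log\Big(2+\sigma^{-2}\sum_j\operatorname{Var}F_j\Big)\Big\}^{1/2}\le\sigma\sqrt{\log(2+N)}.$$

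**Proof.** We first show that centered $f_1,\ldots,f_N$, with $v^2=\mathrm E\max_j\sum_k(D_kf_j)_+^2$, satisfy

$$\mathrm E\max_jf_j\le2v\sqrt{\pi\log N}.\tag{2.4}$$

For $\lambda>0$ let $\mu_j=e^{\lambda f_j}/\sum_ie^{\lambda f_i}$ and $\chi_k=\sum_j(D_k\mu_j)^2/(\mu_j+\mu_j^{(k)})$. Since $(x-y)^2/(x+y)\le\frac12(x-y)\log(x/y)$ and $\sum_jD_k\mu_j=0$, we have $\chi_k\le\frac\lambda2\sum_jD_k\mu_j\,D_kf_j$. Dropping the negative terms and using Schwarz's inequality gives

$$\chi_k\le\frac{\lambda^2}2\sum_j\{\mu_j(D_kf_j)_+^2+\mu_j^{(k)}(D_kf_j)_-^2\}.$$

By symmetry, $\sum_k\mathrm E\chi_k\le\lambda^2v^2$.

Let $\varepsilon^s$ have $k$th coordinate $\varepsilon_k$ with probability $s$ and $\varepsilon_k'$ otherwise, independently over $k$. Let $\mu_j^{k,1}$ and $\mu_j^{k,0}$ be $\mu_j(\varepsilon^s)$ with that coordinate set to $\varepsilon_k$ and $\varepsilon_k'$, respectively. Differentiating $\mathrm E[\mu_j(\varepsilon^s)f_j]$ in $s$, and then exchanging $\varepsilon_k$ with $\varepsilon_k'$, we obtain

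$$\sum_j\mathrm E\mu_jf_j=\int_0^1\sum_{j,k}\mathrm E[(\mu_j^{k,1}-\mu_j^{k,0})(D_kf_j)_+]\,ds.$$

The average of $\mu_j(\varepsilon^s)$ over the $k$th choice is $s\mu_j^{k,1}+(1-s)\mu_j^{k,0}$. Hence

$$\sum_{j,k}\mathrm E[(\mu_j^{k,1}+\mu_j^{k,0})(D_kf_j)_+^2]\le\frac{v^2}{s(1-s)}.$$

Also, $(\mu^{k,1},\mu^{k,0})$ has the law of $(\mu,\mu^{(k)})$. By Schwarz's inequality the integrand is at most $\lambda v^2\{s(1-s)\}^{-1/2}$, so $\sum_j\mathrm E\mu_jf_j\le\pi\lambda v^2$. As $\max_jf_j\le\sum_j\mu_jf_j+\lambda^{-1}\log N$, optimizing over $\lambda$ proves (2.4).

Each $\operatorname{Var}F_j$ is at most $\sigma^2$. Divide the indices into at most $1+\sigma^{-2}\sum_j\operatorname{Var}F_j$ groups, each of total variance at most $2\sigma^2$. The maximum $f$ of $|\mathrm E_0F_j|$ over a group has $\mathrm Ef\le\sqrt2\sigma$ and $\sum_k(D_kf)_+^2\le\max_j\sum_k(D_kF_j)^2$. Applying (2.4) to the centered group maxima bounds $\mathrm E\max_j|\mathrm E_0F_j|$. The variance of this maximum is at most $\sigma^2$, by the Efron–Stein inequality. ∎

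The next lemma produces the logarithm in the denominator of (1.2). The principle that Poincaré inequalities improve on rare events is familiar from logarithmic Sobolev inequalities and from Talagrand (1994).

**Lemma 2.** *For integrable $f\ge0$, $0<\eta\le1$ and any event $\Omega$,*

$$\mathrm Ef\mathbf 1_\Omega\le2\sum_k\mathrm E\big[(D_kf)_+\min\{1,\eta\log(f/f^{(k)})\}\big]+16^{1/\eta}P(\Omega)\,\mathrm Ef.$$

*The expression in brackets is taken to be zero when $f\le f^{(k)}$.*

**Proof.** Put $Z=f^{1/(1+\eta)}$ and $z=\mathrm EZ$. When $Z>Z^{(k)}$, we have $Z^\eta D_kZ\le D_kf$ and $1-(Z^{(k)}/Z)^\eta\le\min\{1,\eta\log(f/f^{(k)})\}$. So the right side of (B) is at most the displayed sum.

The left side of (B) is the mean of $f-(1+\eta)z^\eta Z+\eta z^{1+\eta}$. This variable is nonnegative, and it is at least $f/2$ when $Z^\eta\ge4z^\eta$. When $Z^\eta<4z^\eta$, we have $f\le16^{1/\eta}\mathrm Ef$. ∎

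The third lemma is a version of the inequality of von Bahr and Esseen (1965) for locally dependent vectors.

**Lemma 3.** *Let $1<s\le2$, and let $Z_b\in\mathcal L^s$ be centered vectors in a finite-dimensional 2-smooth space. If $Z_b$ is independent of $\{Z_{b'}:b'\notin\mathcal N_b\}$, then*

$$\mathrm E\Big|\sum_bZ_b\Big|^s\le C_{s,\kappa}\sum_b\mathrm E\Big[|Z_b|\Big(\sum_{b'\in\mathcal N_b}|Z_{b'}|\Big)^{s-1}\Big].$$

**Proof.** The gradient of $|x|^2$ is Lipschitz into the dual space. By homogeneity, the gradient $J$ of $|x|^s/s$ is Hölder continuous of order $s-1$. Put $W=\sum_bZ_b$ and $W_b=\sum_{b'\notin\mathcal N_b}Z_{b'}$. Independence gives $\mathrm E|W|^s=\sum_b\mathrm E\langle J(W)-J(W_b),Z_b\rangle$, and the result follows. ∎

### 2.3. Sums of block periodograms

Here we drop stationarity and causality. Let $X_1,\ldots,X_{Bm}\in\mathcal L^\alpha$ be centered complex functions of the innovations such that

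$$\|D_kX_t\|_\alpha\le\delta_{t-k},\qquad\delta_i>0,\qquad\sum_{i\in\mathbb Z}\delta_i\le\tfrac12.\tag{2.5}$$

Conditioning on a set of innovations preserves (2.5). By martingale convergence, we may assume that only finitely many innovations enter.

Let $J_b=((b-1)m,bm]\cap\mathbb Z$ and

$$Y_b(\theta)=m^{-1/2}\sum_{t\in J_b}X_te^{\mathrm it\theta}.$$

Put $N=8m+1$, $L=\log N$, $r=2pq$ and $\theta_j=2\pi j/N$. Write $Y_{bj}=Y_b(\theta_j)$ and $Y_b=(Y_{bj})_{j\le N}$.

For $h\in\mathbb Z$ let $d_h=\sum_{|i-hm|<m}\delta_i$, and set $d_{bk}=d_h$ when $k\in J_{b-h}$. Then

$$\sum_hd_h\le1,\qquad\sum_{t\in J_b}\delta_{t-k}\le d_{bk},\qquad\sum_bd_{bk}\le1,\qquad\sum_kd_{bk}\le m.$$

Define

$$u_{bk}=\frac1m\sum_{t\in J_b}\frac{|D_kX_t|^2}{\delta_{t-k}},\qquad U_t=\sum_k\frac{|D_kX_t|^2}{\delta_{t-k}},$$

$$u_b=\sum_ku_{bk}=\frac1m\sum_{t\in J_b}U_t,\qquad u_b^*=\Big(\frac1m\sum_{t\in J_b}U_t^q\Big)^{1/q}.$$

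The $\mathcal L^q$ norms of $U_t$, $u_b$ and $u_b^*$ are at most 1. Moreover,

$$|D_kY_b|_\infty^2\le d_{bk}u_{bk},\qquad\|u_{bk}\|_q\le d_{bk}/m,\qquad\sum_k\mathrm Eu_{bk}^q\le m^{1-q}.\tag{2.6}$$

We record three consequences.

First, (A) gives $\|Y_{bj}\|_\alpha\lesssim1$. Since $\sum_k(\sum_b|D_kY_b|_\infty)^2\le\sum_bu_b$, Lemma 1 gives, for every 1-Lipschitz $\chi:\mathbb C\to\mathbb R$,

$$\mathrm E\max_j\Big|\sum_b\mathrm E_0\chi(Y_{bj})\Big|\lesssim\sqrt{BL}.\tag{2.7}$$

For a single block this implies $\mathrm E|Y_b|_\infty\lesssim\sqrt L$. Fix $\tau_0=C\sqrt L$ so that $P(|Y_b|_\infty>\tau_0)\le1/2$ under (2.5).

Second, suppose $\mu\in\mathbb C^N$ has $|\mu|_{r/(r-1)}\le1$, and put $\hat\mu_t=\sum_j\mu_je^{\mathrm it\theta_j}$. The Hausdorff–Young inequality gives $m^{-1}\sum_{t\in J_b}|\hat\mu_t|^r\le9$. If $d_{bk}\le d$ for all $k$ in a set $S$, then Schwarz's and Hölder's inequalities and $r\ge2p$ give

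$$\sum_{k\in S}\Big|\sum_j\mu_jD_kY_{bj}\Big|^2\le\frac dm\sum_{t\in J_b}|\hat\mu_t|^2U_t\le9du_b^*.\tag{2.8}$$

This holds pathwise, so $\mu$ may be random.

Third, for $\tau\in\{0,\tau_0\}$ define

$$Q_b=\big((|Y_{bj}|-\tau)_+^2\big)_{j\le N},\qquad H_b=\Big(\sum_j(|Y_{bj}|-\tau)_+^r\Big)^{1/r}.$$

As a function of $Y_b$, $H_b$ is convex and 1-Lipschitz for $|\cdot|_r$. Using a subgradient in (2.8), and then (A), gives $\|(\mathrm E_0H_b)_+\|_\alpha\lesssim1$. If $\tau=\tau_0$, then $\mathrm EH_b/2\le\mathrm E(\mathrm E_0H_b)_-=\mathrm E(\mathrm E_0H_b)_+\lesssim1$. If $\tau=0$, then $\mathrm EH_b\lesssim N^{1/r}\sqrt L\lesssim m$.

Let $\Gamma=1$ in the first case and $\Gamma=m$ in the second. With $\bar H_b=H_b+N^{1/r}\max_ku_{bk}^{1/2}$, (2.6) gives

$$|D_kQ_b|_r\le2\bar H_b\sqrt{d_{bk}u_{bk}},\qquad\|\bar H_b\|_\alpha\lesssim\Gamma.\tag{2.9}$$

We begin with what remains of the periodograms after $Q_b$ is removed.

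**Lemma 4.** *Let $\phi(y)=|y|^2-(|y|-\tau_0)_+^2$ and $F_j=\sum_b\phi(Y_{bj})$. Then*

$$\big\|\max_j|\mathrm E_0F_j|\big\|_2\lesssim\sqrt{BL}+L+B^{1/q}/\log(2B).$$

**Proof.** By adding blocks of zeros, we may assume $B\ge L$. Let $\psi(y)=\min(|y|,\tau_0)$. Since $|\nabla\phi|=2\psi$,

$$|\phi(y)-\phi(y-z)|\le2\psi(y)|z|+2\tau_0^{2-q}|z|^q.$$

Using (2.6), Schwarz's inequality and $\tau_0^{4-2q}m^{1-q}\lesssim1$, we get

$$\mathcal V(F)\lesssim\mathrm E\max_j\sum_b\psi(Y_{bj})^2u_b+B.\tag{2.10}$$

The function $\psi^{2p}$ has Lipschitz constant $2p\tau_0^{2p-1}$, and $\mathrm E\psi(Y_{bj})^{2p}\lesssim\tau_0^{2p-2q}$. By (2.7), $\mathrm E\max_j\sum_b\psi(Y_{bj})^{2p}\lesssim BL^p(L^{-q}+B^{-1/2})$. Hölder's inequality in (2.10) then gives

$$\mathcal V(F)\lesssim BL(L^{-q}+B^{-1/2})^{1/p}.\tag{2.11}$$

Let $s=4$ if $q=2$, and $s=2/\nu$ otherwise. If $B\ge L^s$, Lemma 1 and (2.11) give the bound $C\sqrt{BL^{3-q}}$. This equals $C\sqrt{BL}$ if $q=2$, and it is at most $CB^{1/q-\nu/2}$ otherwise.

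It remains to treat $L\le B<L^s$. Put $M=m/L^p$ and $A=\{i:\delta_i>1/M\}$, so that $A$ has at most $M$ elements. Let $X_t^\circ=\mathrm E(X_t\mid\varepsilon_{t-i},\,i\in A)$, and mark with $\circ$ all quantities built from $X^\circ$. This sequence also satisfies (2.5).

Each pair $(\varepsilon_k,\varepsilon_k')$ enters at most $M$ of the $U_t^\circ$. Expanding in martingale differences over these pairs gives, for $y>0$,

$$\operatorname{Var}\sum_{t\in J_b}\min(U_t^\circ,y)\le M\sum_{t\in J_b}\operatorname{Var}\min(U_t^\circ,y)\le Mmy^{2-q}.$$

Also $\mathrm E(U_t^\circ-y)_+\le y^{1-q}$. The choice $y=(m/M)^{1/q}$ yields $\mathrm E|\mathrm E_0u_b^\circ|\le3/L$.

Let $z=\|\max_j|\mathrm E_0F_j^\circ|\|_2$. Since $\psi^2\le\min(\phi,\tau_0^2)$ and $\mathrm Eu_b^\circ\le1$, (2.10) gives $\mathcal V(F^\circ)\lesssim\mathrm E\max_jF_j^\circ+B\lesssim z+B$. By Lemma 1, $z^2\lesssim L(z+B)$, so $z\lesssim\sqrt{BL}+L$.

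The conditional Efron–Stein inequality gives $\mathrm E|X_t-X_t^\circ|^2\le\sum_{i\notin A}\delta_i^2\le1/M$. By Parseval's identity,

$$\sum_j\mathrm E(F_j-F_j^\circ)^2\le4\tau_0^2B^2N/M\lesssim L^{1+2s+p}.$$

Applying (2.11) to both sequences gives $\mathcal V(F-F^\circ)\lesssim BL^{1-1/(2p)}$. The first bound of Lemma 1 now shows that $F-F^\circ$ contributes at most $C\{BL^{1-1/(2p)}\log(2L)\}^{1/2}\lesssim\sqrt{BL}$. ∎

In Lemmas 5 and 6 we assume $\alpha<4$. We need a 2-smooth norm that dominates the maximum norm and does not inflate the effect of one large innovation.

For square-summable complex arrays $x=(x_{h,i,i'})$, indexed by $h\in\mathbb Z$, $|i-hm|<m$ and $|i'-hm|<m$, put

$$(\Lambda x)_j=\operatorname{Re}\sum_{h,i,i'}x_{h,i,i'}\Big(\frac{\delta_i\delta_{i'}}{d_h}\Big)^{1/2}e^{\mathrm i(i-i')\theta_j}.$$

For $v\in\mathbb R^N$ define $|v|_*^2=\inf_x\{|v-\Lambda x|_r^2+|x|_2^2\}$. This is a quotient norm of $\ell^r\oplus_2\ell^2$, so it is 2-smooth with $\kappa=r-1$. It satisfies

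$$2^{-1/2}|v|_\infty\le|v|_*\le|v|_r,\qquad\big|(|D_kY_{bj}|^2)_j\big|_*\le\sqrt{d_{bk}}\,u_{bk}.\tag{2.12}$$

The first inequality follows from $|\Lambda x|_\infty\le|x|_2$. For the last, when $k\in J_{b-h}$, use the array whose only nonzero entries are

$$x_{h,t-k,t'-k}=m^{-1}D_kX_t\,\overline{D_kX_{t'}}\,\{d_h/(\delta_{t-k}\delta_{t'-k})\}^{1/2},\qquad t,t'\in J_b.$$

Put $\kappa_0=\nu^2/600$. Take $\tau=0$ if $m\le B^{\kappa_0}$, and $\tau=\tau_0$ otherwise. Let $I_*$ be the power of two in $[2B^{\nu/70},4B^{\nu/70})$, and set

$$T=I_*^{10},\qquad\eta=\frac{\log16}{\log(T/2)}\asymp\frac1{\log(2B)},\qquad\zeta=\eta+m^{-1/p},\qquad g_b=|Q_b|_*.$$

Then $\Gamma\le B^{\kappa_0}\le I_*$, and $\|g_b\|_q\le\|H_b\|_\alpha^2\lesssim I_*^2$.

Order the integers $h$ by decreasing $d_h$, and let $A_I$ consist of the first $I$. Thus $d_h\le1/(I+1)$ outside $A_I$. Let $\mathcal G_b^I$ be generated by the innovations in the blocks $J_{b-h}$, $h\in A_I$.

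**Lemma 5.** *Let $0\le I\le I_*^2$. If $0\le\chi\le1$ and $\mathrm E(\chi|\mathcal G_b^I)\le T^{-3}$, then $\mathrm Eg_b^q\chi\lesssim\{\zeta(I+1)^{\nu-1}\}^q$.*

**Proof.** Write $g=g_b$ and $d=1/(I+1)$. Let $S$ index the innovations outside $\mathcal G_b^I$, so that $d_{bk}\le d$ on $S$. For $k\in S$ write $g'=g^{(k)}$ and $v_k=\sqrt{d_{bk}}\,u_{bk}$. Note that $|D_kY_b|_\infty^2\le v_k$.

The gradient of $(|y|-\tau)_+^2$ is 2-Lipschitz, and at $Y_{bj}$ its modulus is at most $C\sqrt g$. A norming functional of $Q_b$ for $|\cdot|_*$ has $\ell^{r/(r-1)}$ norm at most 1, by (2.12). Apply it to the Taylor expansion of $D_kQ_b$ at $Y_b$. By (2.8), we obtain

$$g-g'\le\sqrt g\,\lambda_k+N^{1/r}v_k,\qquad\text{where }\lambda_k\ge0,\quad\sum_{k\in S}\lambda_k^2\lesssim du_b^*.\tag{2.13}$$

Expanding instead at $Y_b^{(k)}$ gives

$$g-g'\le CN^{1/r}\sqrt{g'v_k}+\beta v_k.\tag{2.14}$$

Here $\beta=N^{1/r}$ if $\tau=\tau_0$. If $\tau=0$, the Taylor remainder is exactly $(|D_kY_{bj}|^2)_j$, so (2.12) allows $\beta=1$.

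Let $\bar g=\mathrm E(g^q|\mathcal G_b^I)$ and $f=\min\{g^q,g^{2q}/(T^2\bar g)\}$, with $f=0$ if $\bar g=0$. Since $g^q\le f+T^2\bar g$,

$$\mathrm Eg^q\chi\le\mathrm Ef+T^{-1}\mathrm Eg^q.\tag{2.15}$$

Apply Lemma 2 conditionally on $\mathcal G_b^I$, with $\Omega=\{g^q>T\bar g\}$. This event has conditional probability at most $1/T$, and $f\le g^q/T$ outside it. Moreover, $16^{1/\eta}=T/2$, and $\log f$ is an increasing 4-Lipschitz function of $\log g$. Therefore

$$\mathrm Ef\lesssim\sum_{k\in S}\mathrm E\mathcal D_k+T^{-1}\mathrm Eg^q,\qquad\mathcal D_k=f\min(1,x_k)\min(1,\eta x_k),$$

where $x_k=\log(g/g')$ if $g>g'$, and $x_k=0$ otherwise.

If $g/2\le g'<g$, then $\mathcal D_k\lesssim\eta fg^{-2}(g-g')^2$. Distinguishing which term of (2.13) is larger, and using $f\le g^q$, gives $\mathcal D_k\lesssim\eta f^{1/p}\lambda_k^2+\eta N^{q/r}v_k^q$.

If $g'<g/2$, then (2.14) implies that either $g\le4\beta v_k$ or $g^2/g'\lesssim N^{2/r}v_k$. In the first case $\mathcal D_k\lesssim\beta^qv_k^q$. In the second, $\mathcal D_k\le\eta g^q(g/g')^q\lesssim\eta N^{1/p}v_k^q$.

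By (2.6), $\sum_{k\in S}\mathrm Ev_k^q\le d^{3q/2-1}m^{1-q}=d^{(1-\nu)q}m^{1-q}$. Hence

$$\mathrm Ef\lesssim\eta d(\mathrm Ef)^{1/p}+(\beta^q+\eta m^{1/p})m^{1-q}d^{(1-\nu)q}+T^{-1}\mathrm Eg^q.$$

The coefficients are bounded as follows.

- We have $\eta m^{1/p+1-q}=\eta(m^{-1/p})^{q-1}\le\zeta^q$.
- If $\tau=0$, then $\beta^qm^{1-q}=m^{-q/p}\le\zeta^q$. Otherwise $m>B^{\kappa_0}$, and $\beta^qm^{1-q}\lesssim m^{-1/(2p)}\lesssim\eta^q$.
- We have $T^{-1}\mathrm Eg^q\lesssim I_*^{-3q}\lesssim(\eta d)^q$.

Young's inequality gives $\mathrm Ef\lesssim(\zeta d^{1-\nu})^q$, and (2.15) completes the proof. ∎

**Lemma 6.** *We have $\big\|\,|\sum_b\mathrm E_0Q_b|_*\big\|_q\lesssim B^{1/q}\zeta$.*

**Proof.** *Step 1: reduction to local dependence.* Put $\mathcal G_b=\mathcal G_b^{I_*}$ and $\tilde Q_b=Q_b-\mathrm E(Q_b|\mathcal G_b)$. By (2.9) and (D),

$$\Big\|\Big(\sum_k|\mathcal P_kQ_b|_r^2/d_{bk}\Big)^{1/2}\Big\|_q\lesssim\|\bar H_b\sqrt{u_b}\|_q\lesssim\Gamma.$$

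This holds for any ordering of the innovations. Listing those of $\mathcal G_b$ first and using (C) gives $\||\tilde Q_b|_r\|_q\lesssim\Gamma I_*^{-1/2}$.

Return to the natural ordering, and put $s_b=(\sum_k|\mathcal P_k\tilde Q_b|_r^2/d_{bk})^{1/2}$. Since $\mathcal P_k$ commutes with $\mathrm E(\cdot|\mathcal G_b)$, Jensen's inequality gives $\|s_b\|_q\lesssim\Gamma$.

Let $I_0=\lceil I_*^{1/4}\rceil$ and write $\sum_b\tilde Q_b=\sum_{b,k}\mathcal P_k\tilde Q_b$. For each $h\in A_{I_0}$, the vectors $\sum_{k\in J_{b-h}}\mathcal P_k\tilde Q_b$ are martingale differences in $b$. By (C), these pairs $(b,k)$ contribute at most $CI_0B^{1/q}\Gamma I_*^{-1/2}$ in total.

The remaining pairs have $d_{bk}\le1/I_0$. For them put $x_{bk}=|\mathcal P_k\tilde Q_b|_r/s_b$, with $0/0=0$, and let $x_{bk}=0$ otherwise. Then $\sum_kx_{bk}^2/d_{bk}\le1$. So the map $y\mapsto(\sum_bx_{bk}y_b)_k$ has norm at most 1 from $\ell^2$ to $\ell^2$, and at most $I_0^{-1/2}$ from $\ell^1$ to $\ell^2$. By the Riesz–Thorin theorem, its norm from $\ell^q$ to $\ell^2$ is at most $I_0^{-\nu}$.

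Taking $y_b=s_b$ and using (C) bounds the contribution of these pairs by $CI_0^{-\nu}B^{1/q}\Gamma$. Altogether,

$$\Big\|\,\Big|\sum_b\tilde Q_b\Big|_*\Big\|_q\lesssim B^{1/q}\Gamma I_*^{-\nu/4}\le B^{1/q-\kappa_0}\lesssim B^{1/q}\eta.$$

It remains to treat $\sum_b\mathrm E(Q_b|\mathcal G_b)$. For $\mathcal G_b$-measurable summands, Lemma 3 applies with $\mathcal N_b=(b+A_{I_*}-A_{I_*})\cap[1,B]$, a set of at most $I_*^2$ elements.

*Step 2: moderate values.* Let $\pi_0=I_*^{-32}$ and $\Omega_b=\{g_b>CI_*^{66}\}$, with $C$ chosen so that $P(\Omega_b)\le\pi_0^2$. By Lemma 3 with $s=2$, the centered sum of the $\mathrm E(Q_b\mathbf 1_{\Omega_b^c}|\mathcal G_b)$ has $\mathcal L^2$ norm at most $C\sqrt B\,I_*^{67}\lesssim B^{1/q}\eta$.

*Step 3: large values.* For $I=1,2,4,\ldots,I_*/2$, let $\Omega_b^I=\{P(\Omega_b|\mathcal G_b^I)>\pi_0\}$, so that $P(\Omega_b^I)\le\pi_0$. Let $\Omega_b^{I_*}$ be the whole space. Partition $\Omega_b$ into events $\Xi_b^I$, according to the first $I$ for which $\Omega_b^I$ occurs. Then

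$$P(\Xi_b^I\mid\mathcal G_b^{\lfloor I/2\rfloor})\le\pi_0\le T^{-3}.$$

Fix $I$, and put $Z_b=\mathrm E(Q_b\mathbf 1_{\Xi_b^I}|\mathcal G_b)$ and $z_b=\mathrm E(g_b\mathbf 1_{\Xi_b^I}|\mathcal G_b)$. We have $|Z_b|_*\le z_b$, and $z_b$ vanishes outside $\Omega_b^I$. Lemma 5 and Hölder's inequality give

$$\|z_b\|_q\lesssim\zeta I^{\nu-1},\qquad\mathrm Ez_b\lesssim\pi_0^{2/p}\zeta I^{\nu-1}.$$

By Lemma 3,

$$\mathrm E\Big|\sum_b\mathrm E_0Z_b\Big|_*^q\lesssim\sum_b\mathrm E\Big[z_b\Big(\sum_{b'\in\mathcal N_b}z_{b'}\Big)^{q-1}\Big]+BI_*^{2(q-1)}\max_b(\mathrm Ez_b)^q.\tag{2.16}$$

The last term is at most $CB\zeta^qI^{-\nu q}$.

Put $\mathcal N_b(K)=\mathcal N_b\cap(b+A_I-A_K)$. Partition $\mathcal N_b$ into the core $\mathcal N_b(I)$ and the shells

$$S_K=\mathcal N_b(2K)\setminus\mathcal N_b(K)\quad(K=I,2I,\ldots,I_*^2/2),\qquad S_{I_*^2}=\mathcal N_b\setminus\mathcal N_b(I_*^2).$$

The core has at most $I^2$ elements, and $S_K$ has at most $2IK$. All shells are empty if $I=I_*$.

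The event $\Omega'=\bigcup_{b'\in S_K}\Omega_{b'}^I$ has probability at most $I_*^2\pi_0=T^{-3}$. It is independent of $\mathcal G_b^K$, because $b'-A_I$ and $b-A_K$ are disjoint for $b'\in S_K$. The fields $\mathcal G_b$ and $\mathcal G_b^K$ are nested, so $\chi=P(\Omega'|\mathcal G_b)$ satisfies $\mathrm E(\chi|\mathcal G_b^K)=P(\Omega')$. By Jensen's inequality and Lemma 5,

$$\mathrm Ez_b^q\mathbf 1_{\Omega'}\le\mathrm Eg_b^q\chi\lesssim(\zeta K^{\nu-1})^q.$$

Since $\sum_{b'\in S_K}z_{b'}$ vanishes outside $\Omega'$, Hölder's inequality yields

$$\mathrm E\Big[z_b\Big(\sum_{b'\in S_K}z_{b'}\Big)^{q-1}\Big]\lesssim\zeta^qK^{\nu-1}(KI^\nu)^{q-1}.$$

The core satisfies the same bound with $K=I$.

The exponent of $K$ is $q+1/q-5/2$, which is negative. The sum over dyadic $K\ge I$ is therefore at most $C\zeta^qI^{q/2-1}=C\zeta^qI^{-\nu q}$. By (2.16), level $I$ contributes at most $CB^{1/q}\zeta I^{-\nu}$ in $\mathcal L^q$. These bounds are summable over dyadic $I$. ∎

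### 2.4. The upper bound

**Theorem 2.** *Assume (2.1) and (2.2) with $2<\alpha\le4$. For all $0\le l<n$, we have $\|\mathcal E_{n,l}\|_q\le C\Delta_\alpha^2R_\alpha(n,l+1)$ and*

$$\|\rho(\hat\Sigma_{n,l}-\Sigma_n)\|_q\le C\Delta_\alpha^2R_\alpha(n,l+1)+2\sum_{j=l+1}^{n-1}|\gamma_j|.\tag{2.17}$$

**Proof.** We first show that, under (2.5),

$$\Big\|\sup_\theta\Big|\sum_{b\le B}\mathrm E_0|Y_b(\theta)|^2\Big|\Big\|_q\lesssim\sqrt{BL}+L+B^{1/q}\Big\{\frac1{\log(2B)}+m^{-1/p}\Big\}.\tag{2.18}$$

By Bernstein's inequality, the supremum of a trigonometric polynomial of degree less than $m$ is at most twice its maximum over the $\theta_j$. For $\alpha<4$, (2.18) then follows from Lemmas 4 and 6 and (2.12). For $\alpha=4$, take $\tau=\tau_0$. By (2.9), $\mathcal V(\sum_bQ_b)\le4\sum_b\mathrm E\bar H_b^2u_b\lesssim B$, so (2.18) follows from Lemmas 1 and 4.

Now scale the process so that $\Delta_\alpha=1/8$, and replace $X_t$ by zero outside $[1,n]$. As in Xiao and Wu (2012), we bound the norm of a Toeplitz matrix by the supremum of its symbol:

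$$\mathcal E_{n,l}\le\sup_\theta|S(\theta)|,\qquad S(\theta)=\frac1n\sum_{|s-t|\le l}\mathrm E_0(X_sX_t)e^{\mathrm i(s-t)\theta}.$$

Partition the band $\{|s-t|\le l\}$ into maximal dyadic squares $J_b\times J_{b+h}$, of sides $m=1,2,4,\ldots$. Inclusion in the band requires $(|h|+1)m\le w$, and maximality requires $(|h|+3)m>w$. So $m\le w$, and at most four offsets $h$ occur for each $m$.

Fix $m$ and $h$. The corresponding squares contribute $(m/n)\sum_{b\in\mathcal B}\mathrm E_0\{Y_b(\theta)\overline{Y_{b+h}(\theta)}\}$ for some $\mathcal B\subset[1,\lceil n/m\rceil]$. By polarization, this is, up to a factor of modulus one, a linear combination of four sums of block periodograms. They belong to the sequences

$$(X_t+\mathrm i^aX_{t+hm})\mathbf 1\Big\{t\in\bigcup_{b\in\mathcal B}J_b\Big\},\qquad a=0,1,2,3.$$

Each sequence satisfies (2.5), so by (2.18) the contribution is at most $CR_\alpha(n,m)$. Summing over dyadic $m\le w$ gives

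$$\|\mathcal E_{n,l}\|_q\lesssim R_\alpha(n,w)+n^{-1/p}\log(2w).$$

The extra term is absorbed by the first term of (1.2) if $\alpha=4$. It is absorbed by the third if $\alpha<4$ and $2w>n^{\kappa_0/2}$.

Suppose finally that $\alpha<4$ and $2w\le n^{\kappa_0/2}$. Take $m\in\{w,2w\}$ and $B=\lceil n/m\rceil+1$. Then $m\le B^{\kappa_0}$, so Lemma 6 holds with $Q_b=(|Y_{bj}|^2)_j$.

Identify $\mathbb R^N$ with the real trigonometric polynomials of degree at most $4m$, and let $\Pi$ delete the terms of degree greater than $l$. Then $|\Pi v|_r\lesssim|v|_r$. Indeed, the normalized grid norm of such polynomials is equivalent to their $L^r$ norm, by the Marcinkiewicz–Zygmund theorem, and Fourier partial sums are uniformly bounded on $L^r$, by the theorem of M. Riesz (Zygmund (2002, Chaps. VII and X)).

On $\Lambda x$, the operator $\Pi$ acts by setting some entries of $x$ to zero. Hence $|\Pi v|_*\lesssim|v|_*$.

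Averaging $(m/n)\sum_b\mathrm E_0|Y_b(\theta)|^2$ over the $m$ translates of the block partition gives

$$S_m(\theta)=\sum_{|k|<m}(1-|k|/m)\,\mathrm E_0\hat\gamma_k\,e^{\mathrm ik\theta}.$$

Lemma 6, applied to each translate, yields $\|\sup_\theta|\Pi S_m(\theta)|\|_q\lesssim(m/n)B^{1/q}\zeta\lesssim R_\alpha(n,w)$. Since $S=2\Pi S_{2w}-\Pi S_w$, the first assertion follows.

For (2.17), bounding row sums gives

$$\rho(\mathrm E\hat\Sigma_{n,l}-\Sigma_n)\le\frac2n\sum_{j=1}^lj|\gamma_j|+2\sum_{j=l+1}^{n-1}|\gamma_j|.$$

The first term is at most $\Delta_\alpha^2l/n$, which is absorbed by (1.2). ∎

The process enters (2.17) through $\Delta_\alpha^2$. Wu and Pourahmadi (2009) have $\|X_1\|_\alpha\Delta_\alpha$, which can be smaller, so our improvement concerns the dependence on $n$ and $l$. The examples in Theorem 1 may vary with $n$ and $l$. That theorem concerns the worst case for the banded estimate, and it does not exclude better robust estimates.

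We next consider the inverse.

**Corollary 1.** *Assume (2.1) and (2.2), and let $l\to\infty$ with $l\log l=o(n)$. Then*

$$e_n:=R_\alpha(n,l+1)+\sum_{j>l}|\gamma_j|\to0.$$

*If the spectral density is bounded away from zero, then $\hat\Sigma_{n,l}$ is positive definite with probability tending to one, and $\rho(\hat\Sigma_{n,l}^{-1}-\Sigma_n^{-1})=O_p(e_n)$.*

**Proof.** Each term of $e_n$ tends to zero. The eigenvalues of $\Sigma_n$ are bounded below by some $\lambda>0$. By Theorem 2, those of $\hat\Sigma_{n,l}$ exceed $\lambda/2$ with probability tending to one. On that event, $\rho(\hat\Sigma_{n,l}^{-1}-\Sigma_n^{-1})\le2\lambda^{-2}\rho(\hat\Sigma_{n,l}-\Sigma_n)$. ∎

The corresponding result of Wu and Pourahmadi (2009) requires $l=o(n^{1-2/\alpha})$.

## 3. Estimating the Finite Predictor Coefficients

The best linear predictor from $n$ past values has coefficient vector $\mathbf a_n=\Sigma_n^{-1}\boldsymbol\gamma_n$, where $\boldsymbol\gamma_n=(\gamma_1,\ldots,\gamma_n)'$. Wu and Pourahmadi (2009) proposed the estimate $\hat{\mathbf a}_{n,l}=\hat\Sigma_{n,l}^{-1}\tilde{\boldsymbol\gamma}_n$, where $\tilde{\boldsymbol\gamma}_n=(\hat\gamma_j\mathbf 1_{j\le l})_{1\le j\le n}$. It inherits the improved rate.

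**Corollary 2.** *Under all the conditions of Corollary 1, $|\hat{\mathbf a}_{n,l}-\mathbf a_n|_2=O_p(e_n)$.*

**Proof.** The first $n-1$ entries of $\tilde{\boldsymbol\gamma}_n-\boldsymbol\gamma_n$ appear in the first column of $\hat\Sigma_{n,l}-\Sigma_n$. Hence $|\tilde{\boldsymbol\gamma}_n-\boldsymbol\gamma_n|_2\le\rho(\hat\Sigma_{n,l}-\Sigma_n)+|\gamma_n|=O_p(e_n)$. Now write

$$\hat{\mathbf a}_{n,l}-\mathbf a_n=\hat\Sigma_{n,l}^{-1}(\tilde{\boldsymbol\gamma}_n-\boldsymbol\gamma_n)+(\hat\Sigma_{n,l}^{-1}-\Sigma_n^{-1})\boldsymbol\gamma_n,$$

and use Corollary 1 and $|\boldsymbol\gamma_n|_2\le\Delta_\alpha^2$. ∎

## 4. Choice of the Band

Suppose that $\sum_{j>l}|\gamma_j|=O(l^{-\vartheta})$ for some $\vartheta>0$, and recall that $p=\alpha/(\alpha-2)$. Balancing this bias against (1.1) gives the rate $n^{-\vartheta/(p+p\vartheta)}$. Theorem 2 permits a wider band and gives a faster rate.

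| Moment | Band $l$ | Order of (2.17) |
|---|---|---|
| $2<\alpha<4$ | $(n\log^pn)^{1/(1+p\vartheta)}$ | $(n\log^pn)^{-\vartheta/(1+p\vartheta)}$ |
| $\alpha=4$ | $(n/\log n)^{1/(1+2\vartheta)}$ | $(\log n/n)^{\vartheta/(1+2\vartheta)}$ |

For $\alpha=3$ and $\vartheta=1$, the rate improves from $n^{-1/6}$ to $n^{-1/4}(\log n)^{-3/4}$. The rate for $\alpha=4$ coincides with the Gaussian minimax rate of Cai, Ren and Zhou (2013) for spectral densities of smoothness $\vartheta$.

If the autocovariances decay geometrically and $\alpha<4$, take $l$ to be a large multiple of $\log n$. Then (2.17) is $O(n^{2/\alpha-1})$, whereas (1.1) gives $O(n^{2/\alpha-1}\log n)$. The whole matrix is then estimated at the worst-case rate of the single entry $\hat\gamma_0$.

These choices depend on $\alpha$ and on the decay of the autocovariances. We do not address their selection from the data.
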